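\documentclass[preprint]{elsarticle}
\usepackage{amsthm,amssymb,amsmath,enumerate}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\K}{\mathbb K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\br}{\boldsymbol\rho}
\newcommand{\ba}{\mathbf a}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\gen}[1]{\langle #1\rangle}

\begin{document}
\begin{frontmatter}
\title{On the Eventual Monotonicity of Mean Shift and EM Sequences in Any Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In one dimension, the convergence of the mean shift algorithm has been derived from the eventual monotonicity of its iterates. We show that this monotonicity holds in every dimension, and that it extends to the EM algorithm. For an analytic kernel profile with $k'<0<k''$, every subanalytic function of the mode estimates, and in particular every coordinate, is eventually monotone. The same holds for a convergent EM sequence in a subanalytic curved exponential family, provided that the M-steps are unique and the limiting posterior is interior to its exponential family. The limit need not be isolated, and the observed, missing and complete information matrices may all be singular. For Baum--Welch updates we also allow limits on the boundary, if the Jacobian of the update is nonsingular there. All three results follow from a non-oscillation theorem for convergent proximal sequences with a nondegenerate analytic divergence and an arbitrary subanalytic objective.
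\end{abstract}
\end{frontmatter}

\section{Introduction}

The mean shift algorithm \cite{FH,CM} looks for the modes of a kernel density estimate by repeated weighted averaging. With the Gaussian kernel it is an instance \cite{CP} of the expectation maximization (EM) algorithm \cite{DLR}. Both algorithms increase their objective at each step. This alone says little about the motion of the iterates, and it does not imply that they converge \cite{Boyles,LHW}.

Aliyari Ghassabeh \cite{AG} studied mean shift on the line and derived convergence from a stronger property: after finitely many steps the iterates move in one direction only. That argument depends on the order of the real line. Yamasaki and Tanaka \cite{YT1,YT2} later used the {\L}ojasiewicz inequality to prove convergence in every dimension, for analytic kernels and for a class of subanalytic ones. Their method bounds the length of the path, but a path of finite length may still zigzag or spiral forever. For EM, the classical local theory \cite{DLR} shows that the linearized update has real, nonnegative eigenvalues. It does not determine the motion when an eigenvalue equals $0$ or $1$.

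The analogous question for analytic gradient flows is the finiteness conjecture of Kurdyka and Moussu, which strengthens the gradient conjecture of Thom proved in \cite{KMP}. Proofs of the finiteness conjecture were recently given in \cite{NO1,NO2}. They concern continuous time, and we do not use them. In discrete time, generic alignment of gradient descent near a minimizer is studied in \cite{BBMS}.

In this paper we prove eventual monotonicity, in any dimension, for mean shift with an analytic profile satisfying $k'<0<k''$ and for two broad classes of convergent EM sequences. Two features separate EM from a gradient flow. Its steps are measured by a non-symmetric divergence that changes from point to point. Also, its update may be neither smooth nor invertible, so one sequence can combine sublinear and superlinear convergence. Our main theorem allows both features.

Section~\ref{sec2} reviews the algorithms. Section~\ref{sec3} contains the theorems and their proofs. Section~\ref{sec4} gives examples on the role of the hypotheses, and Section~\ref{sec5} concludes.

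\section{Mean shift and EM algorithms}\label{sec2}

Let $x_1,\dots,x_n\in\R^d$ be the data, $h>0$ the bandwidth, $k$ the kernel profile, and $g=-k'$. The density estimate is proportional to $\sum_i k(|y-x_i|^2/h^2)$. The mode estimate sequence is
\begin{equation}\label{ms}
y_{j+1}=\frac{\sum_i x_i\,g(|y_j-x_i|^2/h^2)}{\sum_i g(|y_j-x_i|^2/h^2)} .
\end{equation}

For EM, fix the observed data and let $z$ be the missing data. Suppose that the complete-data density is $b(z)\exp(\ip{T(z)}{q(\theta)}-A(\theta))$, with $\theta\in\Theta$. We may take the components of $T$ to be affinely independent, and we may include a penalty in $A$. Put $\Psi(q)=\log\int b\,e^{\ip Tq}$. In the interior of its domain, $\Psi$ is analytic with positive definite Hessian. The log-likelihood is $\Psi(q(\theta))-A(\theta)$, and an EM step is
\begin{equation}\label{em}
\theta_{j+1}\in\operatorname*{argmax}_{\theta\in\Theta}\ \ip{\nabla\Psi(q(\theta_j))}{q(\theta)}-A(\theta).
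\end{equation}

For discrete hidden Markov models, latent class models and mixture weights, $\Theta$ is a product of probability simplices and the likelihood is a polynomial $P$ with nonnegative coefficients. If $[i]$ denotes the block of indices containing $i$, the EM step is the Baum--Welch update \cite{BE}
\begin{equation}\label{bw}
\theta_i\mapsto\theta_iw_i(\theta),\qquad w_i=\partial_iP/N_i,\qquad N_i=\sum_{l\in[i]}\theta_l\,\partial_lP .
\end{equation}

Throughout, \emph{subanalytic} means globally subanalytic, that is, definable in the o-minimal structure $\R_{\rm an}$ \cite{vdDM}. This class contains the semialgebraic functions and the restrictions of analytic functions to compact boxes.

We call a sequence $(q_j)$ \emph{non-oscillating} if, for every $l\ge0$ and every subanalytic function $\varphi$, the sign of $\varphi(q_j,\dots,q_{j+l})$ is eventually constant. Taking differences, each sequence $\varphi(q_j,\dots,q_{j+l})$ is then eventually constant or eventually strictly monotone.

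\section{Monotonicity in any dimension}\label{sec3}

\begin{thm}\label{t1}
Let $k$ be analytic on $[0,\infty)$ with $k'<0<k''$. For every dimension, data set, bandwidth and starting point, the mode estimate sequence \eqref{ms} is non-oscillating.
\end{thm}

\begin{thm}\label{t2}
An EM sequence $\theta_j\to\theta^*$ is non-oscillating in each of the following cases.
\begin{enumerate}[(a)]
\item It is given by \eqref{em}, where $\Theta$, $q$ and $A$ are subanalytic near $\theta^*$; the sequence $q(\theta_j)$ converges to an interior point of the domain of $\Psi$; and the maximizer in \eqref{em} is unique for large $j$.
\item It is given by \eqref{bw}, all $N_i(\theta^*)$ are positive, and the Jacobian of the update on the affine hull of $\Theta$ is nonsingular at $\theta^*$. Here $\theta^*$ may lie on the boundary of $\Theta$.
\end{enumerate}
\end{thm}

Both are consequences of the following theorem.

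\begin{thm}\label{t3}
Let $D$ be analytic near $(q^*,q^*)\in\R^d\times\R^d$, with $D(q,q)=0$ and $D(p,q)\ge c|p-q|^2$ for some $c>0$. Let $F$ be any real subanalytic function on a subanalytic set $\Xi$. Suppose that $q_j\to q^*$ and that, for large $j$, the point $q_{j+1}$ minimizes $F+D(\cdot,q_j)$ on the intersection of $\Xi$ with a fixed neighborhood of $q^*$. Then $(q_j)$ is non-oscillating, however ties are broken.
\end{thm}

\begin{proof}[Proof of Theorems \ref{t1} and \ref{t2}]
For Theorem~\ref{t2}(a) we use the proximal form of EM \cite{CH}. Restrict $\Theta$ to a small ball about $\theta^*$, and put
\begin{align*}
D(p,q)&=\Psi(p)-\Psi(q)-\ip{\nabla\Psi(q)}{p-q},\\
F(p)&=\inf\{A(\theta):q(\theta)=p\}-\Psi(p).
\end{align*}
Then $q_j=q(\theta_j)$ satisfies the hypotheses of Theorem~\ref{t3}. By uniqueness, $\theta_{j+1}$ is a subanalytic function of $q_j$.

The mean shift sequence converges by \cite{YT1}. Its step is \eqref{em} with $q(y)=(|y-x_i|^2/h^2)_i$, $A=0$ and $\Psi(q)=\sum_ik(q_i)$, and the maximizer is unique. The same argument therefore proves Theorem~\ref{t1}.

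For Theorem~\ref{t2}(b), the Jacobian is block triangular. Its eigenvalues are the numbers $w_i(\theta^*)\ge0$ with $\theta_i^*=0$, and the eigenvalues on the open face containing $\theta^*$, which are nonnegative \cite{DLR}. All of them are thus positive. Write $\theta_i=y_i^2/|y_{[i]}|^2$, $f(y)=P(\theta)$ and $M_i(y)=y_i\sqrt{w_i(\theta)}$. The coordinatewise square roots of the iterates form an orbit of $M$. Near $y^*=\sqrt{\theta^*}$ the map $M$ is analytic and
\[
M(y)=y+\Lambda(y)\nabla f(y),\qquad \Lambda=\operatorname{diag}\frac{|y_{[i]}|^2}{2N_i(1+\sqrt{w_i})}.
\]
The eigenvalues of $M'(y^*)$ are $1$, the square roots of the above $w_i(\theta^*)$, and the eigenvalues on the face. Let
\[
G(y)=\Lambda(y)^{-1}+\int_0^1\nabla^2f\big(y+t(M(y)-y)\big)\,dt .
\]
This matrix is symmetric, $G(y^*)=\Lambda(y^*)^{-1}M'(y^*)$ is positive definite, and $\nabla f(M(y))=G(y)(M(y)-y)$. So $M(y)$ is a critical point of
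\[
p\mapsto-f(p)+\tfrac12\ip{G(y)(p-y)}{p-y}.
\]
Near $y^*$ the Hessian of this function is close to $\Lambda(y^*)^{-1}$. Hence $M(y)$ minimizes it on a fixed ball, and Theorem~\ref{t3} applies.
\end{proof}

We now prove Theorem~\ref{t3}. We fix a maximal field $\K$ of non-oscillating sequences and compare $(q_j)$ with its elements. Lemmas~\ref{length} and~\ref{lead} show that any inexact approximation from $\K$ can be improved. Lemmas~\ref{reduce}--\ref{shadow} show that endless improvement would enlarge $\K$.

\subsection{Preliminaries}

The Hessian $\partial_p^2D(q,q)$ is an analytic Riemannian metric. By the Janet--Cartan theorem \cite{Cartan} it has a local analytic isometric embedding $\iota$ into a Euclidean space. Then $D(p,q)-\frac12|\iota p-\iota q|^2=O(|p-q|^3)$. We extend this remainder to the ambient space by an analytic retraction, and we replace $\Xi$ by its image. We may therefore assume that $q^*=0$ and
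\[
D(p,q)=\tfrac12|p-q|^2+O(|p-q|^3),\qquad B:=-\partial_p\partial_qD=I+O(|p-q|).
\]
Restrict everything to a small ball about $0$. Let $\cL$ be the subanalytic set of pairs $(q,p)$ such that $p$ minimizes $F+D(\cdot,q)$, and let $\phi(q)$ be the minimum value. For $(q,p),(\tilde q,\tilde p)\in\cL$,
\begin{equation}\label{env}
\phi(\tilde q)-\phi(q)\le D(p,\tilde q)-D(p,q).
\end{equation}
Exchanging the two pairs and adding gives
\begin{equation}\label{mon}
\ip{\tilde p-p}{\bar B(\tilde q-q)}\ge0,
\end{equation}
where $\bar B$ is an average of values of $B$, and so is close to $I$. On a $C^2$ cell in $\cL$, \eqref{env} gives $d\phi=\partial_qD\cdot dq$, so this form is closed. Together with \eqref{mon}, this shows that on tangent vectors $\xi,\zeta$ to the cell
\begin{equation}\label{sym}
\ip{\xi p}{B\,\zeta q}\ \text{ is symmetric and positive semidefinite.}
\end{equation}

We use cell decomposition, definable choice and uniform finiteness freely \cite{vdD,vdDM}. A \emph{model} is an elementary extension of $\R_{\rm an}$, and $E\gen t$ is the model generated by $E$ and $t$. We write $\alpha\lesssim\beta$ if $|\alpha|\le C|\beta|$ for some real $C$, and $\alpha\ll\beta$ if this holds for every real $C>0$. Elements with $\alpha\lesssim\beta\lesssim\alpha$ are \emph{comparable}, written $\alpha\asymp\beta$.

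We need the preparation theorem \cite{Par,LR} in the following form. Given finitely many nonzero elements of $E\gen t$, with $t\notin E$, there is $c\in E$ such that each of them equals
\begin{equation}\label{prep}
\kappa\,|t-c|^{\alpha}\,W(b_1|t-c|^{\alpha_1},\dots,b_l|t-c|^{\alpha_l}).
\end{equation}
Here $\kappa,b_i\in E$, the exponents are rational, and $W$ is analytic and nowhere zero near a real compact set containing its argument. So each generator raises the rational rank of the group of comparability classes by at most one. In particular, a finitely generated model has finitely many \emph{growth classes}; two infinite elements have the same growth class if each is bounded by a power of the other.

A \emph{derivation} of a model is required to obey the chain rule for subanalytic $C^1$ functions. It extends from $E$ to $E\gen t$ with any prescribed value at $t\notin E$. A derivation $\xi$ is \emph{bounded on} $\varphi$ if $\xi\varphi\lesssim\varphi$.

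\begin{lem}\label{der}
Let $E'$ be finitely generated over $E$, and fix a finite list in $E'$.
\begin{enumerate}[(i)]
\item There is a finite list in $E$ such that any derivation of $E$ bounded on it extends to a derivation of $E'$ bounded on the given list. If $r\in E'$ is comparable with no element of $E$, we can also require the extension to vanish at $r$.
\item For $t\in E'\setminus E$ there are $c\in E$ and a derivation $\xi$ of $E'$, zero on $E$ and bounded on the given list, with $\xi t=t-c$.
\end{enumerate}
\end{lem}
\begin{proof}
For (i), adjoin one generator $t$ at a time. List the $\kappa$ and $b_i$ of \eqref{prep}, and set $\xi(t-c)=0$. For the last assertion adjoin $r$ first. Since $|r-c|\gtrsim|c|$, we may add $c$ to the list and set $\xi r=0$. For (ii), apply (i) to $E\gen t\subset E'$, prepare the resulting list, and extend $(t-c)\partial_t$.
\end{proof}

We identify sequences that agree for large $j$. We write $\varphi^+_j=\varphi_{j+1}$, $\Delta\varphi=\varphi^+-\varphi$, and $a_\rho=\rho^+/\rho$. Call a family of real sequences \emph{admissible} if
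\begin{itemize}
\item it contains $j$ and is closed under subanalytic functions and the shift;
\item each member has eventually constant sign;
\item each member lies in a finitely generated subfamily closed under the shift.
\end{itemize}
The subanalytic functions of $j$ form such a family. By Zorn's lemma there is a maximal one, $\K$. It is a model, and by definable choice a first-order statement with parameters in $\K$ holds in $\K$ exactly when it holds for all large $j$. \emph{It suffices to prove that $q=(q_j)$ belongs to $\K^d$.}

By maximality, $\K$ is closed under the inverse shift. It also contains every solution of $u^+=H(u)$ when $H$ is $\K$-definable and strictly increasing. Indeed, for $c\in\K$ the sign of $H(c)-c^+$ is eventually constant, so the sign of $u-c$ is eventually monotone. By o-minimality, $\K\gen u$ is then admissible. In particular, $\K$ is closed under partial sums, and under partial products of positive elements.

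Elements of $\K$ are eventually monotone, which has three consequences. Bounded elements have summable increments. Summable elements are $\ll$ non-summable ones. Finally, if a nonempty $\K$-definable set $S$ lies in a real ball, then
\begin{equation}\label{haus}
\text{the Hausdorff distance } d_H(S,S^+) \text{ is summable.}
\end{equation}
To see this, choose a $\K$-point $p\in S$ such that $p$ or $p^+$ realizes at least half of the distance. The distance is then at most $2|\Delta p|$.

\subsection{Convergence in a moving ball}

A \emph{frame} consists of small real vectors $\gamma,\gamma'$ and small positive numbers $\rho,\rho',\sigma$, with $\sigma\ge|\gamma'-\gamma|+|\rho'-\rho|$. A \emph{step} of the frame is a pair $(Y,Y')$ in the closed unit ball with $(\gamma+\rho Y,\gamma'+\rho'Y')\in\cL$. We write $s=Y'-Y$. The constants in the following construction do not depend on the frame.

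Put $\hat D(Y',Y)=\rho^{-2}D(\gamma+\rho Y',\gamma+\rho Y)$ and
\[
V(Y)=\frac{D(\gamma',\gamma+\rho Y)-\phi(\gamma+\rho Y)}{\rho\rho'}-\hat D(0,Y).
\]
Let $(Y,Y')$ and $(Z,Z')$ be steps. Apply \eqref{env}, and write the resulting double difference of $D$ as an integral of $B$. Replacing $(\gamma',\rho')$ by $(\gamma,\rho)$ in the argument of $B$ changes $B$ by $O(\sigma)$. We obtain
\[
V(Z)-V(Y)\ge\hat D(Y',Y)-\hat D(Y',Z)-C\sigma|Z-Y|.
\]
It follows that $|dV|\le C(|s|+\sigma)|dY|$ along a smooth curve of steps, and that
\begin{equation}\label{asc}
V(Z)-V(Y)\ge\tfrac14|s|^2-Ce^2\quad\text{if } |Z-Y'|\le e \text{ and } \sigma\le e .
\end{equation}

Consider triples $(Y,Y',t)$, where $(Y,Y')$ is a step and $|t|\le1$. The \emph{level} of a triple is $V(Y)+t|t|$, and its \emph{speed} is $|s|+|t|+\sigma$. At each attained level $v$, choose a triple $\tau(v)$ whose speed is at most twice the infimum at that level. We make this choice subanalytically in $v$ and the frame. Then $\tau$ has boundedly many smooth pieces with monotone coordinates. Let $\psi(v)$ be the total variation of these coordinates, over the smooth pieces, up to level $v$. The function $\psi$ is subanalytic, continuous and nondecreasing, with values in a fixed interval $[0,N]$. Differentiating the level along $\tau$ shows that, at all but finitely many levels $v$,
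\[
\psi'(v)\ge c/(\text{speed of any triple at level } v).
\]

Put $\Phi=\psi\circ V$, and let $S$ be the set of points $(Y,\Phi(Y))$ over all steps. If $|s|\ge C_1e$ in \eqref{asc}, with $C_1$ large, then $V(Z)\ge V(Y)+|s|^2/8$. The levels in $[V(Y),V(Y)+|s|^2/8]$ are attained with speed $O(|s|)$. Therefore
\begin{equation}\label{gain}
\Phi(Z)\ge\Phi(Y)+c_1|s|\quad\text{if } |Z-Y'|\le e,\ \sigma\le e,\ |s|\ge C_1e .
\end{equation}

\begin{lem}\label{length}
Let $\gamma\in\K^d$ and $0<\rho\in\K$ tend to zero. If $Y=(q-\gamma)/\rho$ is bounded, then $\sum_j|Y_{j+1}-Y_j|<\infty$.
\end{lem}
\begin{proof}
Scale $\rho$ so that $|Y|\le1$. Use the frames $(\gamma,\gamma^+,\rho,\rho^+,\sigma)$ with $\sigma=|\Delta\gamma|+|\Delta\rho|+j^{-2}$. By \eqref{haus}, $e=\sigma+d_H(S,S^+)$ is summable. Choose a point $(Z_j,\Phi_j(Z_j))\in S_j$ within $e_j$ of $(Y_{j+1},\Phi_{j+1}(Y_{j+1}))$.

Define $\beta_j:[0,N]\to[0,1]$ by $\beta_j(\psi_j(v))=\min\{1,1/(e_j\psi_j'(v))\}$ where this makes sense, and by $0$ elsewhere. Let $\chi_j(x)=\int_0^x\beta_j$. Then $\chi_j$ is $1$-Lipschitz and $(\chi_j\circ\psi_j)'=\min(\psi_j',1/e_j)$. If $|s_j|\ge C_1e_j$, the proof of \eqref{gain} applies to $\chi_j\circ\Phi_j$. Otherwise, by \eqref{asc}, this function loses at most $Ce_j$ between $Y_j$ and $Z_j$. In both cases
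\[
\chi_{j+1}(\Phi_{j+1}(Y_{j+1}))-\chi_j(\Phi_j(Y_j))\ge c|s_j|-Ce_j-\int_0^N|\beta_{j+1}-\beta_j| .
\]
The sign of $\beta^+-\beta$ is constant on the pieces of a partition of $[0,N]$ by finitely many elements of $\K$, and these elements are eventually monotone. So, from a fixed index on, $j\mapsto\beta_j(x)$ changes direction a bounded number of times, uniformly in real $x$. The integrals are therefore summable. Summing over $j$ proves the lemma.
\end{proof}

\subsection{Existence of a leading term}

\begin{lem}\label{lead}
Let $\gamma\in\K^d$ and $q\ne\gamma$. Then $(q-\gamma)/\rho$ has a finite nonzero limit for some $0<\rho\in\K$.
\end{lem}
\begin{proof}
We may assume that $\gamma\to0$. Put $\eta=q-\gamma$ and $r=|\eta|$, and suppose that the lemma fails. Call $0<\rho\in\K$ \emph{upper} if $r=O(\rho)$, and \emph{lower} otherwise. By Lemma~\ref{length}, $r=o(\rho)$ for every upper $\rho$.

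In a larger model take $\br>0$ above the lower elements and below the upper ones. It is comparable with no element of $\K$. Any $\K$-definable property of $\br$ holds on an interval $[\rho_-,\rho_+]$ with $\rho_-$ lower and $\rho_+$ upper. If there is no lower element, we use $(0,\rho_+]$ and put $\rho_-=0$.

\medskip\noindent
\emph{Step 1. There are a lower and an upper element whose rates $a_\rho$ are comparable.}

Suppose not. Cover $\R^d$ by finitely many semialgebraic cones $v$ of angular diameter at most $1/10$. When $\eta_j\neq0$, let $v_j$ be a cone containing it. Define
\[
H_v(\rho)=\inf\{|\tilde p-\gamma^+| : (\tilde q,\tilde p)\in\cL,\ \tilde q-\gamma\in v,\ |\tilde q-\gamma|\ge\rho\}.
\]
Whenever the cones are defined, we have at time $j$
\begin{equation}\label{cones}
H_{v_j}(r_j)\le r_{j+1}\le2H_{v_{j+1}}(\rho)\qquad(\rho>0,\ \rho\ge10r_j).
\end{equation}
The second inequality follows from \eqref{mon}, because $\tilde q-q_j$ is nearly parallel to $\eta_{j+1}$.

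Order the cones by the comparability class of $H_v(\br)$. By \eqref{prep}, on a short interval $[\rho_-,\rho_+]$ each $H_v$ is $0$, or $\infty$, or satisfies $H_v(\rho)\asymp H_v(10\rho)\asymp\kappa_v\rho^{m_v}$ with $m_v\ge0$. On a short enough interval we also have $2H_{v'}(10\rho)<H_v(\rho)$ whenever $v'$ is strictly below $v$. By \eqref{cones}, the class of $v_j$ cannot decrease while $r_j$ is in the interval.

If $\rho_->0$, then by assumption $C^j\rho_-$ is lower for every real $C>1$. Replacing $\rho_-$ by it for a suitable large $C$, we arrange that each cone satisfies one of
\[
2H_v(10\rho_-)<\rho_-^+,\qquad H_v(\rho_-)\gg\rho_-^+ .
\]
Call $v$ \emph{expanding} in the second case. If $\rho_-=0$, call $v$ expanding when $H_v\neq0$. By \eqref{cones}, a passage from $r\le\rho_-$ to $r>\rho_-$ ends in an expanding cone. From then on $r>\rho_-$ and the cones remain expanding. Hence $r$ eventually stays in the interval, the class of $v_j$ stabilizes, and $r^+\asymp\kappa r^m$ for some $0<\kappa\in\K$ and $m\ge0$.

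If $m=0$, then $r$ is comparable with an element of $\K$. If $m\ne0,1$, the recursion $x^+=mx+b$ has a bounded solution whenever $b$ is bounded. Taking logarithms gives $r\asymp u$ for a solution of $u^+=\kappa u^m$, and $u\in\K$. Both cases contradict $r=o(\rho)$ for upper $\rho$. If $m=1$, the rates $c\kappa$ and $C\kappa$ give a lower and an upper element for suitable real $c,C$, contrary to assumption.

\medskip
Fix the rate $a_0$ of a lower element as in Step 1. Every positive element of $\K$ has the form $a_\rho/a_0$. Take $\ba$ above these values for lower $\rho$ and below them for upper $\rho$. Then $\ba\asymp1$. A summable change of rate does not change the comparability class of $\rho$. So for $b\in\K$, the difference $|\ba-b|$ exceeds every summable element.

\medskip\noindent
\emph{Step 2. No element of $\K\gen\br$ lies in the same cut of $\K$ as $\ba$.}

Otherwise we may take $\ba\in\K\gen\br$. Then $\br\in\K\gen\ba$, and \eqref{prep} gives $\br\asymp\kappa|\ba-b|^\alpha$ with $\alpha\ne0$. Thus $\lambda=|\ba-b|$ is comparable with no element of $\K$, and it is infinitesimal. Let $\rho_0\in\K$ have rate $a_0b$, and let $\mathbf u$ be whichever of $(\br/\rho_0)^{\pm1}$ is infinite. Then $\lambda\asymp\kappa_1\mathbf u^\beta$ with $0<\kappa_1\in\K$ and $\beta\ne0$. For $u\in\K$ tending to infinity, put $\lambda_u=a_u-1$. By the definition of $\ba$,
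\[
u>\mathbf u\iff\lambda_u\gg\lambda .
\]

If $\beta<0$, then $\kappa_1$ is not summable. Let $X^+=X+\kappa_1$ and $u=X^{-1/\beta}$, so that $\kappa_1u^\beta=\lambda_X$. Then $u>\mathbf u$ is equivalent to $\lambda_X\ll\lambda$, hence to $\lambda_u\ll\lambda$, hence to $u<\mathbf u$. This is absurd.

If $\beta>0$, take $u>\mathbf u$ with $\lambda_u$ bounded, for instance $u=2^j$. Then $u_1=(\lambda_u/\kappa_1)^{1/\beta}>\mathbf u$. For rational $\epsilon>0$ we have $u^\epsilon>\mathbf u$, so $\kappa_1u^{\epsilon\beta}$ is not summable. On the other hand, $\lambda_uu^{-\epsilon}\asymp\Delta(u^{-\epsilon})$ is summable. Thus $u_1\ll u^{\epsilon+\epsilon/\beta}$ for every $\epsilon$, and $\lambda_{u_1}\le\lambda_u$. Iterating gives infinitely many growth classes in a finitely generated shift-closed model containing $2^j$ and $\kappa_1$. This is also absurd.

\medskip
A \emph{box} is a set $[\rho_-,\rho_+]\times[a_-,a_+]$ with $\rho_-$ lower, $\rho_+$ upper and $a_\pm=a_{\rho_\pm}/a_0$. By Step 2 and cell decomposition, any $\K$-definable property of $(\br,\ba)$ holds on all small boxes. To $(\rho,a)$ we attach the frame
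\[
\gamma'=\gamma^+,\qquad \rho'=a_0a\rho,\qquad \sigma=|\Delta\gamma|+|\rho'-\rho|+j^{-2}.
\]
Its set $S(\rho,a)$ is nonempty at upper corners of boxes, and hence on all small boxes. We shall use the following principle.
\begin{quote}
$(*)$ A $\K$-definable function that is summable at the $\K$-points $(\rho,a_\rho/a_0)$ of a box is $\ll|\ba-b|$ at $(\br,\ba)$, for every $b\in\K$.
\end{quote}
Indeed, otherwise it is at least a constant times $|a-b|$ on a small box. Then $a_\pm-b$ are both summable, which gives $\rho_+\asymp\rho_-$. In particular $(*)$ applies to $\sigma$.

\medskip\noindent
\emph{Step 3. For each real $\delta>0$ there are a bounded $b\in\K$ and a real $c_\delta>0$ such that, on small boxes, every step with $|Y|\ge\delta$ has $|s|\ge c_\delta\vartheta$, where $\vartheta=|a-b|$.}

Work in $\K\gen{\br,\ba}$. If there are such steps, choose one with $|s|$ within $\sigma$ of the infimum. Let $Y_0$ be the real vector infinitely close to $Y$. By Lemma~\ref{der}(ii), for a suitable $b$ the derivations $\xi=(\ba-b)\partial_a$ and $\zeta=\br\,\partial_\rho$ are bounded on $s$ and on $Y-Y_0$. Here we use Step 2, by which the centers $c$ in that lemma are separated from $\ba$ and from $\br$, respectively, by elements of $\K$. Since $B=I+O(\sigma+|s|)$, the symmetry \eqref{sym} gives
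\[
\ip{(\ba-b)Y+\ba\,\xi Y}{Y+\zeta Y}=\ba\ip{Y+\zeta Y}{\xi Y}+O(|s|+\sigma).
\]
As $\zeta Y$ is infinitesimal, $\vartheta\lesssim|s|+\sigma$. Since $\sigma\ll\vartheta$, the claim follows.

\medskip\noindent
\emph{Step 4. The rate can be switched between $a_-$ and $a_+$ while $S$ changes slowly.}

First we find a bounded, continuous, strictly increasing $\K$-definable function $\omega$ such that, on some box,
\begin{equation}\label{lip}
d_H(S(\rho,a),S(\rho,\tilde a))\le|\omega(a)-\omega(\tilde a)| .
\end{equation}
For fixed $\rho$, let $f(X,a)=\operatorname{dist}(X,S(\rho,a))$, with $X$ in a large real ball. Let $\ell(\rho,a)$ be the supremum of $|\partial_af|$ over those $X$ for which $f$ is $C^1$ near $(X,a)$. Choose $X(a)$ attaining half of it. The chain rule gives
\[
\ell/2\le|X'(a)|+\big|\tfrac{d}{da}f(X(a),a)\big| .
\]
Using the $1$-norm for $X'$, the right side has a definable primitive bounded by a real constant. The same estimate shows that $\ell$ cannot be infinite on an interval. On a small box, $\ell$ is finite and monotone in $\rho$, and $S$ is continuous in $a$. We let $\omega$ be $a$ plus the sum of the primitives for $\rho=\rho_\pm$. Integrating $\partial_af$ gives \eqref{lip}.

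On this box put
\[
\mathcal E(\rho,a)=\sigma+\inf_{a'\in[a_-^+,a_+^+]}\Big(d_H\big(S(\rho,a),S^+(\rho',a')\big)+|\omega^+(a')-\omega(a)|\Big).
\]
By \eqref{haus} and $(*)$, $\mathcal E\ll\vartheta$ at $(\br,\ba)$.

Next we choose $0<\vartheta_0\in\K$ with $\vartheta_0\ll\vartheta$. Let $\omega_0$ be the real number infinitely close to $\omega(\ba)$.
\begin{itemize}
\item If $|\omega(\ba)-\omega_0|\le\iota$ for a positive infinitesimal $\iota\in\K$, take $\vartheta_0=|\Delta\sqrt\iota|$.
\item Otherwise, \eqref{prep} gives $b_1\in\K$ and $0<\kappa\in\K$ such that $|\ba-b_1|$ is comparable with no element of $\K$, while $\iota<|\ba-b_1|/\kappa<1/\iota$ for every positive infinitesimal $\iota\in\K$. Then $\vartheta\gtrsim|\ba-b_1|$. Also $\kappa$ is not summable, since otherwise some $\kappa/\iota$ would be. Take the non-summable element $\vartheta_0=\kappa/X$, where $X^+=X+\kappa$.
\end{itemize}
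In both cases, on small boxes, $\Delta(\omega(a_\pm))\ll\vartheta_0$. The tail sums of $\vartheta_0$ are infinite, or are $\gg|\omega(a_\pm)-\omega_0|$.

Given controls $t_j\in[-1,1]$, define real sequences as follows. Put $\rho_{j+1}=a_{0,j}a_j\rho_j$. Choose $a_{j+1}\in[a_-,a_+]_{j+1}$ so that $\omega_{j+1}(a_{j+1})$ is as close as possible to $\omega_j(a_j)+t_j\vartheta_{0,j}$. Such a path stays in the box, and $\omega$ changes along it by at most $\vartheta_0$ per step. Under the constant control $\pm1$ it reaches $a_\pm$ in a time bounded in terms of the starting time. After that, $\rho$ is a constant multiple of $\rho_\pm$. Given a real $\epsilon>0$, by \eqref{lip} every path in a small enough box satisfies, beyond a fixed index,
\begin{equation}\label{slow}
\sigma_j+d_H(S_j,S_{j+1})<e_j:=\epsilon\,|a_j-b_j| .
\end{equation}

\medskip\noindent
\emph{Step 5. The contradiction.}

We construct a path for which $Y=\eta/\rho$ stays in the unit ball and returns infinitely often both to $|Y|=1$ and to $|Y|<1/2$. Suppose that $a=a_+$ at some time, and that the control $+1$ would keep $|Y|<1/2$ forever. This is the case at late times for $\rho=\rho_+$. Apply the control $-1$ for $T$ steps and then $+1$, interpolating the control at one step when $T$ is not an integer. The maximum of $|Y|$ over the future is attained and is continuous in $T$. It is at most $1/2$ for $T=0$. It is unbounded as $T\to\infty$, because $r/\rho_-$ is unbounded. Choose $T$ for which it equals $1$. For this $T$ we have $Y\to0$, so we can repeat the construction at a later time.

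The levels with $|\tau(v)|\le4\delta$ have an image under $\psi$ of length at most $C_2\delta$, where $C_2$ does not depend on the frame. Fix $\delta<1/2$ with $2C_2\delta<c_1/8$. At $(\br,\ba)$, this image and a real neighborhood of it lie in a finite union $\mathcal N$ of real intervals of total length at most $2C_2\delta$. The same inclusion holds on small boxes. Take $b$ from Step 3, then $\epsilon$ small, and then the box small.

Let $\Phi_j$ denote the value at $Y_j$ of the function $\Phi$ of the $j$th frame. By \eqref{slow} we can choose $Z_j$ as in Lemma~\ref{length}. Enlarge $C_1$ so that $c_1C_1\ge2$. If $|s_j|\ge C_1e_j$, then \eqref{gain} gives $\Phi_{j+1}-\Phi_j\ge c_1|s_j|/2$. By Step 3 this applies whenever $|Y_j|\ge\delta$. So each passage from $|Y|=1$ to the next time with $|Y|<1/2$ raises $\Phi_j$ by at least $c_1/4$.

If $\Phi_{j+1}<\Phi_j$, then $|s_j|<C_1e_j$. By \eqref{asc}, the levels from $\min(V(Z_j),V(Y_j))$ to $V(Y_j)$ are attained with speed $O(e_j)$. By Step 3, $|\tau|\le4\delta$ at these levels. Hence $[\Phi_{j+1},\Phi_j]\subset\mathcal N$. It follows that $\Phi_l\ge\Phi_j-c_1/8$ whenever $l>j$. The infinitely many gains of $c_1/4$ now force $\Phi_j\to\infty$, whereas $\Phi_j\le N$.
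\end{proof}

\subsection{End of the proof of Theorem~\ref{t3}}

Assume that $q\notin\K^d$. Let $\cR$ be the set of $0<\rho\in\K$ such that $q-\gamma=O(\rho)$ for some $\gamma\in\K^d$. We call such a $\gamma$ a \emph{center} for $\rho$. By Lemma~\ref{lead}, every center can be improved by adding a leading term. So each $\rho\in\cR$ has some $\rho'\ll\rho$ in $\cR$, and no $\gamma$ is a center for all of $\cR$. Below, $\rho$ and $R$ denote infinitesimal elements of $\cR$.

For each $\rho$, choose in the frame of Lemma~\ref{length} a step over $\K$ with $|s|$ within $j^{-2}$ of the infimum. By that lemma, $|s|$ is summable. This gives a $\K$-point $(y_\rho,y'_\rho)$ of $\cL$ such that $y_\rho$ is a center for $\rho$ and $(y_\rho'-y_\rho^+)/\rho^+$ is summable. Take an ultrafilter on the radii containing all the sets $\{\rho'\le\rho\}$. Let $\K^*$ be the corresponding ultrapower of $\K$ with its shift, and let $(y,y')\in\cL$ be the class of these points. Call $\varphi\in\K^*$
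\begin{itemize}
\item \emph{tiny} if $\varphi\ll\rho$ for all $\rho$, and \emph{tiny}$^+$ if $\varphi\ll\rho^+$ for all $\rho$;
\item \emph{small} if $\varphi$ is $\ll$ every non-summable element of $\K$;
\item \emph{negligible} if $\varphi/\rho^+$ is small for all $\rho$.
\end{itemize}
The increment of a bounded element is small. Moreover, $y-\gamma\lesssim\rho$ whenever $\gamma$ is a center for $\rho$, the difference $y'-y^+$ is negligible, and $B(y',y)-I$ is small.

Let $\nu$ be the least dimension of a $\K$-definable set at tiny distance from $y$. Then $\nu\ge1$. Up to a set of lower dimension, such a set is a finite union of $C^2$ graphs with bounded derivative over open subsets of coordinate planes. Let $Z$ be one of these graphs at tiny distance from $y$. Let $z$ be the point of $Z$ nearest to $y$, and let $w$ be its $\nu$ base coordinates.

No $\K$-definable set of dimension less than $\nu$ is at tiny distance from $w$, since it would lift to $Z$ or to its frontier. Hence
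\begin{equation}\label{ball}
\text{a $\K$-definable set containing $w$ contains a ball of some radius $R$ about $w$.}
\end{equation}
Put $L=\K\gen w$, and regard its elements as functions of $w$. Lemma~\ref{der}(ii), applied to each coordinate, gives
\begin{equation}\label{cauchy}
\nabla\varphi\lesssim\varphi/R\quad\text{for some $R$ depending on }\varphi\in L .
\end{equation}
By \eqref{ball} this holds on a ball. So for $\varphi\ne0$, the ratio $\varphi(w)/\varphi(\gamma)$ is infinitely close to $1$ at all $\K$-points $\gamma$ near enough to $w$. In particular, every element of $L$ is comparable with an element of $\K$, which is summable if the element of $L$ is small.

Near $z$ the curvature of $Z$ is $O(1/R)$ for some $R$, so the nearest-point projection is Lipschitz at tiny distances. Let $u$ be the point of $Z^+$ nearest to $y'$. Put $\eta=y-z$, $\eta'=y'-u$ and $r=|\eta|$. Then $u-z^+$ and $\eta'-\eta^+$ are negligible. Let $P$ and $P'$ be the orthogonal projections onto the tangent spaces at $z$ and $u$. Their difference is small, so $P\eta'=(P-P')\eta'$ is negligible.

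\begin{lem}\label{reduce}
There is $U\in L^\nu$ such that $U(w)-w^+$ is negligible.
\end{lem}
\begin{proof}
If $r=0$, put $a=1$. If $r\asymp r_0$ with $0<r_0\in\K$, put $a=a_{r_0}$. Otherwise put $a=|\eta'|/r$. Since bounded vectors have small increments, $e=\eta'-a\eta$ is negligible in each case. In the last case $(a-a_\rho)r/\rho^+$ is also small for every $\rho$.

Let $t$ be a base coordinate of $u$. If $t\in L$, it is the required component of $U$. If not, Lemma~\ref{der}(ii) gives $c\in L$ and a derivation $\xi$ of $\K\gen{y,y'}$ that vanishes on $L$, is bounded on $\eta,\eta',P\eta',e$, and has $\xi t=t-c$. It suffices to show that $\xi u$ is negligible.

Fix $\rho$ with center $\gamma$. By \eqref{cauchy} and Lemma~\ref{der}(i), for a suitable $R$ each $R\,\partial/\partial w_i$ extends to a derivation $\zeta=\zeta_i$ bounded on $\eta,\eta',e,u-\gamma^+$ and $a-a_\rho$. In the last case above we also require $\zeta r=0$. Then
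\begin{align*}
\ip{\xi y'}{\zeta y}-\ip{\zeta y'}{\xi y}
={}&\ip{\xi u}{\zeta z+\zeta\eta}+\ip{\xi(P\eta')}{\zeta z}-\ip{\zeta u}{(P'-P)\xi\eta}\\
&+(\xi a)\ip\eta{\zeta\eta}-(\zeta a)\ip\eta{\xi\eta}+\ip{\xi e}{\zeta\eta}-\ip{\zeta e}{\xi\eta}.
\end{align*}
The term with $\xi a$ vanishes, since $a\in\K$ or $\zeta r=0$. The term with $\zeta a$ vanishes in the first two cases, and is $O(r^2|a-a_\rho|)$ in the last. As $r\ll R$, every term on the right except the first is $R\rho^+$ times a small element. By \eqref{sym}, the left side is a small multiple of $R(|\xi u|+\rho^+)$.

The vector $\xi u$ is tangent to $Z^+$ at $u$, so $\max_i|\ip{\xi u}{\zeta_iz}|\gtrsim R|\xi u|$. Therefore $\xi u/\rho^+$ is small. This holds for every $\rho$, because $\xi$ was chosen first.
\end{proof}

Let $J$ be the Jacobian of $U$. If $\gamma$ denotes the base coordinates of a center for $\rho$, then
\begin{equation}\label{defect}
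\big(U(w)-\gamma^+-a_\rho(w-\gamma)\big)/\rho^+\quad\text{is small.}
\end{equation}
By \eqref{cauchy}, for each $\rho$ there is $R$ such that
\begin{equation}\label{stiff}
|J-a_\rho I|\,R/\rho^+\quad\text{is small.}
\end{equation}

\begin{lem}\label{linear}
There are a positive diagonal matrix $\Lambda$ and a matrix $Q$ over $\K$, with $Q$ and $Q^{-1}$ bounded, such that $Q^+J(v)Q^{-1}=(I+E(v))\Lambda$ on a ball of some radius $R$ about $w$. On this ball $|E(v)|$ is bounded by a summable element of $\K$.
\end{lem}
\begin{proof}
Let $\hat U$ be the point of $Z^+$ above $U$. Define matrices over $L$ by
\[
G_{il}=\ip{\partial_iz}{\partial_lz},\qquad \Sigma_{il}=\ip{\partial_l\hat U}{B(\hat U,z)\,\partial_iz}.
\]
Both $G$ and $G^{-1}$ are bounded, and $\Sigma=(G+\text{small})J$. Let $\Sigma_s$ be the symmetric part of $\Sigma$, and choose $0\le\kappa\in\K$ with $\kappa\asymp|\nabla J|$. We prove two claims:
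\begin{enumerate}[(i)]
\item $\Sigma_s$ is positive definite and $\Sigma=(I+\text{small})\Sigma_s$;
\item $\kappa|J^{-1}|R$ is small for some $R$.
\end{enumerate}
These imply the lemma. By (i), $J=(I+\text{summable})G^{-1}\Sigma_s$ at a $\K$-point near $w$. At that point write $G^{-1}\Sigma_s=Q^{-1}\Lambda Q$ with $Q^TQ=G$. Then $Q^+Q^{-1}-I$ is summable, and (ii) extends the formula to a ball.

Let $\zeta_i$ be derivations as in Lemma~\ref{reduce}, bounded also on $u-\hat U$, $\ip{\eta'}{\partial_lz}$ and $\ip\eta{\partial_l\hat U}$. By \eqref{sym}, the matrix $\Omega_{il}=R^{-2}\ip{\zeta_ly'}{B\zeta_iy}$ is symmetric and positive semidefinite.

\emph{Case 1: $\rho/j\in\cR$ for every $\rho$.} By \eqref{cauchy}, for each $\rho$ there is $R$ with $|J|R\lesssim\rho^+$. The point $U(w)$ is at tiny$^+$ distance from $w^+$, so it satisfies \eqref{ball} and \eqref{cauchy} with shifted radii. In particular it generates $L$. Applying \eqref{cauchy} to the inverse map gives, for each $\rho$, some $R$ with $|J^{-1}|R^+\lesssim\rho$. Thus for each $\rho$ some $R$ has $|J||J^{-1}|R\lesssim\rho$. Since $\kappa\lesssim|J|/R_0$ for some $R_0$, taking $\rho=R_0/j^2$ gives (ii).

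Next, $\zeta_i(y-z)$ is tiny and $\zeta_i(y'-\hat U)$ is tiny$^+$. The bounds just proved show that $R\,|\Omega-\Sigma||J^{-1}|$ is tiny. In the present case it follows that $|\Omega-\Sigma||J^{-1}|$ is small. As $|\Sigma^{-1}|\asymp|J^{-1}|$, this gives (i).

\emph{Case 2: otherwise.} There is then $\rho_1\in\cR$ with $j^{-1/2}\rho_1\notin\cR$. For $\rho\le\rho_1$ we have $a_\rho/a_{\rho_1}\to1$. Small elements are $\ll1/j$, so by \eqref{stiff} the matrix $J/a_{\rho_1}$ is infinitely close to $I$. In particular $\ip{\eta'}{\partial_lz}$ and $\ip\eta{\partial_l\hat U}$ are negligible.

Expand $\ip{\zeta_ly'}{\zeta_iy}-\ip{\zeta_iy'}{\zeta_ly}$, replacing $u$ by $\hat U$. The derivations commute on $L$, so the mixed terms are
\[
\zeta_l\ip{\eta'}{\zeta_iz}-\zeta_i\ip{\eta'}{\zeta_lz}
+\zeta_i\ip\eta{\zeta_l\hat U}-\zeta_l\ip\eta{\zeta_i\hat U}.
\]
They are $R$ times a negligible element. So is the error from replacing $u$, and so are the terms involving only $\eta$ and $\eta'$, which reduce to $\ip{\zeta_le}{\zeta_i\eta}-\ip{\zeta_ie}{\zeta_l\eta}$. The symmetry of $\Omega$ now shows that $(\Sigma-\Sigma^T)/a_{\rho_1}$ is small. This gives (i).

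For (ii), divide $w$ and all radii by $\rho_1$, so that $J$ is infinitely close to $I$. Suppose that $\kappa R$ is never summable. Let $\K_0\subset\K$ be finitely generated and shift-closed, containing $j$ and the parameters of $U$. Put $L_0=\K_0\gen w$. If $\varphi\in L_0$ is comparable with $0<f\in\K$ and $a_f$ is bounded, then Lemma~\ref{reduce} and \eqref{cauchy} show that
\begin{equation}\label{rate}
a_f\ \text{ differs by a small element from }\ \varphi^+(U(w))/\varphi(w)\in L_0 .
\end{equation}
The model $L_0$ has finitely many growth classes. So there is a positive infinitesimal $\delta\in\K$, comparable with an element of $L_0$, such that every infinitesimal of $L_0$ is $O(\delta^c)$ for some $c>0$. Put $t=1-a_\delta$. Then $t$ is not summable, but every $t\delta^c$ is. By \eqref{rate}, $t$ is comparable with an element of $L_0$. Hence every element of $L_0$ is either small or $\gtrsim t$.

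Put $f=t/\kappa$ and $\mu=|J-a_fI|$. By \eqref{cauchy} there is $R_0$ with $\kappa R_0\lesssim\min(\mu,1)$. The element $m=R_0/f=\kappa R_0/t$ lies between $j^{-2}$ and $j^2$, so $a_m\to1$ and $a_f\to1$. Since $\mu$ is not small, \eqref{rate} gives $\mu\gtrsim t$. We claim that $a_m-1\ll\mu$.
\begin{itemize}
\item If $m\gtrsim1$, then $(a_m-1)/m$ is summable. So $a_m-1\ll tm\lesssim\mu$.
\item If $m\to0$, let $X^+=X+t$. Since $t/X^2$ is summable and $tm$ is not, $mX^2$ increases to infinity. So $a_m-1\lesssim t/X\ll\mu$.
\end{itemize}
Therefore $|J-a_{R_0}I|\asymp\mu\gtrsim\kappa R_0$. Now \eqref{stiff} with $\rho=R_0$ makes some $\kappa R$ summable, a contradiction.
\end{proof}

\begin{lem}\label{shadow}
There is a sequence $v$ in $\R^\nu$ with $v^+=U(v)$ that eventually lies in each $\K$-definable set containing $w$.
\end{lem}
\begin{proof}
Take $R$, $Q$ and $\Lambda=\operatorname{diag}(\mu_i)$ from Lemma~\ref{linear}. Let $0<m_i\in\K$ have rate $\mu_i$. Call $i$ \emph{stable} if $m_i\notin\cR$, in which case $m_i$ is tiny. Consider only radii $\rho\ll R$ with $\rho\ll m_i$ for all unstable $i$. Then $\mu_i\le a_\rho$ for stable $i$, and $\mu_i\ge a_\rho$ for unstable $i$.

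Evaluate the function in \eqref{defect} at a $\K$-point $\gamma_\rho$ near enough to $w$, with $\gamma_\rho-w\ll\rho$. We find that $(U(\gamma_\rho)-\gamma_\rho^+)/\rho^+$ is summable. In the variable $x=Q(v-\gamma_\rho)$, the recursion becomes $x^+=\Lambda x+f(x)$, where
\[
|f(0)|\le\sigma\rho^+,\qquad |f(x)-f(\tilde x)|\le\sigma|\Lambda(x-\tilde x)|
\]
for a summable $\sigma$. Consider the equations
\[
x_{i,j}=m_{i,j}\sum_{j_0\le l<j}\frac{f_{i,l}(x_l)}{m_{i,l+1}}\quad(i\text{ stable}),\qquad
x_{i,j}=-m_{i,j}\sum_{l\ge j}\frac{f_{i,l}(x_l)}{m_{i,l+1}}\quad(i\text{ unstable}).
\]
Use the norm $\|x\|_\rho=\sup_{j\ge j_0}\max(|x_j|/\rho_j,\ |\Lambda_jx_j|/\rho_{j+1})$. On the unit ball, the right sides have norm and Lipschitz constant $O(\sum_{l\ge j_0}\sigma_l)$. For large $j_0$, the contraction principle gives an orbit $v_\rho$ of $U$ with $v_\rho-\gamma_\rho=O(\rho)$.

Fix $\rho$ and let $\rho'\ll\rho$. The difference $x=Q(v_\rho-v_{\rho'})$ solves a linear system $x^+=\Lambda x+\bar E\Lambda x$ with $\bar E$ summable, and $\|x\|_\rho<\infty$. Since $m_i\gg\rho$ for unstable $i$, it satisfies the displayed equations with $f(x)=\bar E\Lambda x$ and with constant multiples of $m_i$ added in the stable coordinates. For large $j_0$ these equations define a contraction in both $\|\cdot\|_\rho$ and $\|\cdot\|_{\rho'}$. By uniqueness of the fixed point, $x=O(\rho')$. Thus $v_\rho-\gamma_{\rho'}=O(\rho')$ for every $\rho'\ll\rho$, and \eqref{ball} finishes the proof.
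\end{proof}

By Lemma~\ref{shadow}, every $\K$-definable function of $v$ has eventually constant sign. Since $v^+=U(v)$, the family $\K\gen v$ is admissible, and so $v\in\K^\nu$. But then the complement of $\{v\}$ is a $\K$-definable set that contains $w$ and not $v$. This contradicts Lemma~\ref{shadow}. Hence $q\in\K^d$, and Theorem~\ref{t3} is proved. \qed

\medskip
\textbf{Remarks}
\begin{enumerate}[(a)]
\item Suppose that a sequence covered by these theorems is not eventually constant. Then its step length and its distance to the limit eventually decrease strictly. The direction of the steps converges, since its coordinates are bounded and eventually monotone. The remaining length of the path is therefore asymptotic to the distance to the limit.

\item Adding the objectives and the divergences shows that finitely many runs are jointly non-oscillating. So, under Theorem~\ref{t1}, if mean shift is started from every data point and estimates within a fixed tolerance are merged, the resulting partition is eventually constant. This holds even when two limits are exactly at the tolerance.

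\item Theorem~\ref{t2}(a) covers Gaussian mixtures whose limit has positive weights and nonsingular covariances, including limits where components coincide. It allows semialgebraic constraints and $\ell^1$ penalties. Without uniqueness of the M-step, the conclusion still holds for $q(\theta_j)$. Outside exponential families, Theorem~\ref{t3} applies to a convergent minorize--maximize sequence if the objective and surrogate are analytic and their gap has a positive definite Hessian at the limit.

\item The proof of Theorem~\ref{t1} is local. With the convergence theorem of \cite{YT2}, it covers the biweight and triweight kernels started at a data point, provided that no data point is at distance exactly $h$ from the limit.

\item Several ingredients adapt known ideas. The curve $\tau$ is a version of the talweg of \cite{DK}, and the bounds on moving sets are related to \cite{DD}. The slowly varying frames imitate Valiron's proximate orders. Fields of non-oscillating sequences go back to \cite{Bos}. The distinction between a new scale and an endless approximation is standard in valuation theory \cite{ADH}. The contraction in Lemma~\ref{shadow} is Levinson's method for difference equations \cite{BL}.
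\end{enumerate}

\section{Examples}\label{sec4}

\emph{Monotonicity can begin arbitrarily late.} Take $k(t)=e^{-t/2}$, $h=1$, and the four data points $(\pm\frac12,\pm\frac14)$. The mean shift map is
\[
(\alpha,\beta)\mapsto\big(\tfrac12\tanh(\alpha/2),\ \tfrac14\tanh(\beta/4)\big).
\]
Starting from $(\epsilon,1)$, we have $\alpha_j\asymp\epsilon4^{-j}$ and $\beta_j\asymp16^{-j}$. The rotated coordinate $(\beta_j-\alpha_j)/\sqrt2$ decreases for $\log_4(1/\epsilon)+O(1)$ steps and then increases.

\emph{Convexity of the profile is needed.} Suppose that $k'<0$ and $k''(t_0)<0$ for some $t_0>0$. On the line, with $h=1$, take the data $\pm\sqrt{t_0}$ and $N$ copies of $0$. The mean shift map has derivative $4t_0k''(t_0)/(2g(t_0)+Ng(0))$ at its fixed point $0$. For large $N$ this lies in $(-1,0)$, so nearby sequences converge with alternating signs.

\emph{The lower bound on $D$ is needed.} Let $F(p)=p^2/2$ and
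\[
D(p,q)=\tfrac12(p-q)^2(q+2p)^2 .
\]
This $D$ is analytic and nonnegative, and it vanishes on the diagonal. For small $q$, the minimizer of $F+D(\cdot,q)$ is unique and equals $-q^3(1+o(1))$, so the iterates alternate in sign. Thus an analytic minorize--maximize algorithm can oscillate when the Hessian of its gap is singular. For EM that Hessian is the missing information. Theorem~\ref{t2}(a) allows it to be singular because the gap is a nondegenerate divergence in the variable $q(\theta)$.

\section{Conclusion}\label{sec5}

Eventual monotonicity of mean shift does not depend on the order of the real line. It holds in every dimension for analytic profiles with $k'<0<k''$, and it holds for convergent EM sequences under the hypotheses of Theorem~\ref{t2}. In each case the algorithm is a proximal method for a nondegenerate analytic divergence, and Theorem~\ref{t3} applies. We have not treated boundary limits of EM other than those of Theorem~\ref{t2}(b), or mean shift limits that lie exactly on the edge of a kernel's support.

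\end{document}
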